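\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Eb}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The spectrum of pinned Brownian sheets with applications to the Blum--Kiefer--Rosenblatt statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Nazarov and Stepanova found the covariance of the Brownian sheet on $[0,1]^m$ pinned on an arbitrary union of faces. In general these covariances are neither tensor products nor finite-rank perturbations of tensor products. For all of them we prove an $m$-term Weyl law with a power-saving remainder, and we find the $L_2$ small ball probability up to a quasi-polynomial factor. For the fields arising in tests of independence, including the Blum--Kiefer--Rosenblatt field in every dimension $m\ge3$, we give a formula for the Fredholm determinant and the exact small ball asymptotics with its constant.

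\bigskip
\noindent\textbf{Keywords}: Green function; spectral asymptotics; Fredholm determinant; small ball probabilities; multivariate independence

\medskip
\noindent\textbf{AMS Subject Classification}: 60G15; 35P20; 62G10; 62E20
\end{abstract}

\section{Introduction}

Suppose that a sample is drawn from a continuous distribution on $\mathbb R^m$, $m\ge2$, and we wish to decide whether its coordinates are independent. The Blum--Kiefer--Rosenblatt (BKR) statistic \cite{bkr} is the integrated squared difference between the empirical distribution function and the product of its margins. Known margins may replace empirical ones, and if all are known one gets the Cram\'er--von Mises statistic. Nazarov and Stepanova \cite{ns} placed the limiting covariances in one family of Green functions $G_\cM$, indexed by the monotone families $\cM$ of subsets of $\{1,\dots,m\}$. They used them to find efficiencies of linear statistics, and observed that quadratic statistics lead to the eigenvalue problem for $G_\cM$. That problem is our subject.

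For $m=2$ the BKR covariance is a tensor product, and its spectrum was found in \cite{bkr}. The Cram\'er--von Mises covariance is a rank-one perturbation of a tensor product and was treated in \cite{durbin,kmt}. For $m\ge3$ the BKR covariance differs from that of the Brownian sheet by an operator of infinite rank. The usual remedy is to change the statistic so that the product structure returns (see \cite{deh,gqr}).

The theory of $L_2$ small ball probabilities, surveyed in \cite{np}, meets the same obstacle. Logarithmic asymptotics are known for general tensor products \cite{li,knn}, and by comparison they give the leading term for every $G_\cM$. Finer results exist for particular tensor products \cite{ft,roz} and for finite-rank perturbations (see \cite{naz,np}). To our knowledge, nothing beyond the leading term was known for the BKR field with $m\ge3$, either for the eigenvalues or for the small ball probability.

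We prove three results. For every $\cM$, the eigenvalue counting function has an expansion of the same form as in the Piltz divisor problem, with a power-saving remainder (Theorem~1). For the fields arising in tests of independence, the Fredholm determinant reduces to two explicit determinants in one variable (Theorem~2). For these fields we then find the exact small ball asymptotics (Theorem~3). Its constant is built from the canonical correlations of two coordinates of a uniform point in a simplex.

Section~2 states the eigenvalue problem and proves the basic estimate. Section~3 treats general $\cM$. Section~4 deals with tests of independence.

\section{Eigenvalue problem}

Let $M=\{1,\dots,m\}$. Throughout, $\cM$ is a family of nonempty subsets of $M$ which contains all supersets of its members. Denote by $K$ and $k$ the operators in $L_2[0,1]$ with kernels $\min(x,y)$ and $xy$. A subscript $U\subset M$ on such an operator means the tensor product of its copies acting on the variables $x_j$, $j\in U$. The letter $C$ denotes constants depending only on $m$. We use the standard properties of the trace norm $\|\cdot\|_1$ and of Fredholm determinants \cite{simon}.

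Consider the operator $(-1)^m\partial_1^2\cdots\partial_m^2$ on $[0,1]^m$ with zero conditions on the faces $\{x_j=0\}$, $j\in M$, and $\{\mathbf x_U=\mathbf 1\}$, $U\in\cM$, and with natural conditions elsewhere. By \cite[Th.~1]{ns}, its Green function is the kernel of
\[
G_\cM=K_M-\sum_{U\in\cM}a_U\,k_U\otimes K_{U^c},\qquad
\sum_{U'\subset U,\ U'\in\cM}a_{U'}=1\quad(U\in\cM).
\]
Substituting $K=k+(K-k)$ and expanding, we get a sum of nonnegative operators:
\begin{equation}\label{G}
G_\cM=\sum_{U\notin\cM}k_U\otimes(K-k)_{U^c}.
\end{equation}
In particular, $(K-k)_M\le G_\cM\le K_M$. The two bounds are the covariances of the Brownian pillow and the Brownian sheet.

Let $W_\cM$ be the centered Gaussian field with covariance $G_\cM$, let $\|W_\cM\|$ be its $L_2$ norm, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G_\cM$. Put
\[
N_\cM(x)=\#\{i:\lambda_i\ge x^{-2}\},\quad
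\zeta_\cM(s)=\sum_i\lambda_i^{s/2},\quad
D_\cM(z)=\prod_i(1+z\lambda_i).
\]
Thus $\Eb\exp(-z\|W_\cM\|^2/2)=D_\cM(z)^{-1/2}$. The subscript $0$ will refer to the Brownian sheet, for which $\cM$ is empty.

The eigenvalues of $K$ are $\omega_n^{-2}$, where $\omega_n=\pi(n-\frac12)$, $n\ge1$. Hence $\zeta_0=Z^m$, where
\[
Z(s)=\sum_n\omega_n^{-s}=\pi^{-s}(2^s-1)\zeta(s)
\]
and $\zeta$ is the Riemann function. It follows that the series $\zeta_\cM(s)$ converges for $\Re s>1$.

For $B\subset M$, the family $\cM_B=\{U\in\cM:U\subset B\}$ defines a problem of the same kind on $[0,1]^B$. For $B=\emptyset$ its Green operator is the number $1$. Set
\[
G^B=G_{\cM_B}\otimes K_{B^c}=\sum_{U:\ U\cap B\notin\cM}k_U\otimes(K-k)_{U^c}.
\]
As in the cluster expansions of many-body theory, we isolate the part of the determinant in which every variable meets a boundary condition:
\[
\Psi_\cM(L)=\sum_{B\subset M}(-1)^{|B^c|}\frac{d}{dL}\log\det(I+e^{2L}G^B),\qquad|\Im L|<\frac\pi2.
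\]
Each summand grows exponentially as $L\to+\infty$, but the sum grows at most polynomially.

\begin{proposition}
Let $m\ge1$, $0<\theta\le\frac12$ and $|\Im L|\le\frac\pi2-\theta$. Then $|\Psi_\cM(L)|\le C\theta^{-1}e^{2\Re L}$, and
\[
|\Psi_\cM(L)|\le C\theta^{-m-1}(1+\Re L)^{2m}\qquad\text{if }\Re L\ge0.
\]
\end{proposition}

\begin{proof}
Put $z=e^{2L}$ and $R_B=(I+zG^B)^{-1}$. Every nonnegative multiple $t$ of $z$ satisfies
\begin{equation}\label{sector}
|1+t|\ge\theta\max(1,|t|).
\end{equation}
Hence $\|R_B\|\le\theta^{-1}$. The derivative in the definition of $\Psi_\cM$ equals $2\tr(zG^BR_B)=2\tr(I-R_B)$. This gives the first bound, and also
\[
\Psi_\cM(L)=-2\tr R,\qquad R=\sum_{B\subset M}(-1)^{|B^c|}R_B.
\]
We show that $R$ is close in trace norm to an operator of small rank.

Let $n=\lceil2\log_2(2+|z|)\rceil$ and $q=1-\theta/2$. Divide $[0,1]$ into the intervals $(q^{i+1},q^i]$, $0\le i<\lceil2n/\theta\rceil$, and one remaining interval, which lies in $[0,2^{-n}]$. Let $t=\gamma z$ with $0\le\gamma\le1$. On $(q^{i+1},q^i]$ we have
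\[
\frac1{1+t\lambda}=\frac1{1+tq^i}\sum_{l\ge0}\Big(\frac{t(q^i-\lambda)}{1+tq^i}\Big)^l,
\]
and by \eqref{sector} the ratio of this series has modulus at most $\frac12$. Keep its first $n$ terms, and use the constant $1$ on the remaining interval. This approximates $(1+t\lambda)^{-1}$ on $[0,1]$ with error at most
\[
\delta=(2+|z|)2^{-n}\theta^{-1}.
\]
The approximants $p$ belong to a space of piecewise polynomials which does not depend on $\gamma$ and has dimension at most $3n^2/\theta$. Let $\mathcal L\subset L_2[0,1]$ consist of the vectors $p(K)x$ with $p$ in this space, where $x$ is the identity function. Then
\begin{equation}\label{approx}
\dim\mathcal L\le3n^2/\theta,\qquad
\dist\big((I+\gamma zK)^{-1}x,\ \mathcal L\big)\le\delta\quad(0\le\gamma\le1).
\end{equation}
Denote by $S_j$ the orthogonal projection onto $\mathcal L$ acting on the $j$th variable.

Fix $j\in B$ and write the $j$th tensor factor first. Then $G^{B\setminus\{j\}}=K\otimes G'$ with $0\le G'\le I$. Every set $U$ which contributes to $G^{B\setminus\{j\}}$ but not to $G^B$ contains $j$. Therefore
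\[
G^{B\setminus\{j\}}-G^B=k\otimes G''=\iota\,G''\iota^*,
\]
where $\|G''\|_1\le1$ and $\iota f=x\otimes f$, so that $\|\iota\|\le1$. Diagonalizing $G'$ and using \eqref{approx}, we obtain $\|(I-S_j)R_{B\setminus\{j\}}\,\iota\|\le\delta$. The resolvent identity
\[
R_B-R_{B\setminus\{j\}}=zR_{B\setminus\{j\}}\,\iota\,G''\iota^*R_B
\]
now gives $\|(I-S_j)(R_B-R_{B\setminus\{j\}})\|_1\le|z|\delta/\theta\le\theta^{-2}$.

For each $j$, the terms of $R$ can be grouped into $2^{m-1}$ such differences. Since
\[
I=S_1\cdots S_m+\sum_{j=1}^mS_1\cdots S_{j-1}(I-S_j),
\]
we conclude that
\[
\|R\|_1\le(3n^2/\theta)^m\,2^m\theta^{-1}+m\,2^{m-1}\theta^{-2}.
\]
This proves the second bound.
\end{proof}

\section{Asymptotics of the spectrum}

\begin{theorem}
For every $\cM$ the following statements hold.

{\rm(a)} The function $\zeta_\cM$ extends meromorphically to $\Re s>0$. Its only pole there is $s=1$, where $\zeta_\cM(s)\sim(\pi(s-1))^{-m}$. Thus
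\[
Q_\cM(L)=\Res_{s=1}\frac{\zeta_\cM(s)e^{(s-1)L}}{s},\qquad
P_\cM(L)=\Res_{s=1}\frac{\pi\zeta_\cM(s)e^{(s-1)L}}{s\sin(\pi s/2)}
\]
are polynomials of degree $m-1$, and $P_\cM$ has leading coefficient $\pi^{1-m}/(m-1)!$.

{\rm(b)} As $x\to\infty$,
\[
N_\cM(x)=x\,Q_\cM(\log x)+O\big(x^{1-\frac1{m+2}}\log^{2m+2}x\big).
\]

{\rm(c)} Write $P=P_\cM$ and $\rho(L)=\log D_\cM(e^{2L})-e^LP(L)$. Then $\rho(L)=O(L^{2m+2})$ as $L\to+\infty$. Let $L=L(\eps)\sim2\log(1/\eps)$ be the largest root of
\begin{equation}\label{saddle}
P(L)+P'(L)=2\eps^2e^L.
\end{equation}
Then, as $\eps\to0$,
\begin{equation}\label{sb}
\Pb\{\|W_\cM\|\le\eps\}\sim\sqrt{\frac8\pi}\,\frac{\eps\,e^{-\rho(L)/2}}{P(L)}
\exp\Big(-\frac{P(L)^2-P'(L)^2}{8\eps^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
(a) Write $s=\sigma+i\tau$. Put $\eta_\emptyset=1$, and for nonempty $B\subset M$ put
\[
\eta_B(s)=\frac{\sin(\pi s/2)}\pi\int_{\mathbb R}\Psi_{\cM_B}(L)e^{-sL}\,dL.
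\]
By Proposition~1 in dimension $|B|$, this function is holomorphic for $0<\sigma<2$. Move the line of integration to $\Im L=-(\frac\pi2-\theta)\operatorname{sign}\tau$, with $\theta=(2+|\tau|)^{-1}$. The same proposition gives
\[
|\eta_B(s)|\le C\sigma^{-2|B|-1}(1+|\tau|)^{|B|+1},\qquad0<\sigma\le\tfrac32.
\]
For $\lambda>0$ and $0<\sigma<2$ we have
\[
\int_{\mathbb R}\frac{2\lambda e^{2L}}{1+\lambda e^{2L}}\,e^{-sL}\,dL=\frac{\pi\lambda^{s/2}}{\sin(\pi s/2)}.
\]
Hence $\eta_B=\sum_{B'\subset B}(-Z)^{|B\setminus B'|}\zeta_{\cM_{B'}}$ for $1<\sigma<2$. By M\"obius inversion,
\begin{equation}\label{zeta}
\zeta_\cM(s)=\sum_{B\subset M}\eta_B(s)Z(s)^{m-|B|}.
\end{equation}
The only pole of $Z$ is a simple one at $s=1$, with residue $1/\pi$, so (a) follows. Away from the pole, $|Z(s)|\le C(1+|\tau|)$ for $\sigma\ge0$. We therefore also have
\begin{equation}\label{growth}
|\zeta_\cM(s)|\le C\sigma^{-2m-1}(1+|\tau|)^{m+1},\qquad0<\sigma\le\tfrac32,\quad|s-1|\ge\tfrac12.
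\end{equation}

(b) We use the classical smoothing argument for Dirichlet series with positive coefficients. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $\hat\chi(s)=-\int_0^1\chi'(u)e^{su}du$ is entire, decays faster than any power in vertical strips, and satisfies $\hat\chi(0)=1$. For $0<\theta\le1$, Mellin inversion gives
\[
N^\theta(L):=\sum_i\chi\Big(\frac{\log\lambda_i^{-1/2}-L}\theta\Big)
=\frac1{2\pi i}\int_{\sigma=3/2}\zeta_\cM(s)\hat\chi(\theta s)e^{sL}\,\frac{ds}s.
\]
For $L\ge2$, move the line to $\sigma=1/L$. By \eqref{growth},
\[
N^\theta(L)=e^LQ_\cM(L)+O(\theta e^LL^{m-1})+O(\theta^{-m-1}L^{2m+2}).
\]
Since $N^\theta(L-\theta)\le N_\cM(e^L)\le N^\theta(L)$, the choice $\theta=e^{-L/(m+2)}$ proves (b).

(c) For $|\Im L|\le1$ we have
\begin{equation}\label{mellin}
\ell(L):=\log D_\cM(e^{2L})=\frac1{2\pi i}\int_{\sigma=3/2}\frac{\pi\zeta_\cM(s)e^{sL}}{s\sin(\pi s/2)}\,ds.
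\end{equation}
Moving the line to $\sigma=1/\Re L$ gives $\rho(L)=O(|L|^{2m+2})$ in the half-strip $\Re L\ge2$, $|\Im L|\le1$. By Cauchy's estimates, $\rho'$ and $\rho''$ obey the same bound for real $L\to+\infty$.

The rest is the saddle point argument of \cite{syt,lif}. Let $L$ solve \eqref{saddle} and put $z=e^{2L}$. Let $\Pb^*$ have density $D_\cM(z)^{1/2}e^{-\Xi/2}$ with respect to $\Pb$, where $\Xi=z\|W_\cM\|^2$. Under $\Pb^*$, the variable $\Xi$ is a sum of independent $\chi^2_1$ variables with weights $b_i=z\lambda_i/(1+z\lambda_i)<1$. Its mean and variance are
\begin{align*}
\Eb^*\Xi&=\tfrac12\ell'(L)=z\eps^2+O(L^{2m+2}),\\
v^2&=2\sum_ib_i^2=\ell'(L)-\tfrac12\ell''(L)\sim\tfrac12e^LP(L)\sim\frac{P(L)^2}{4\eps^2}.
\end{align*}
By Lyapunov's theorem, $(\Xi-\Eb^*\Xi)/v$ is asymptotically standard normal. For $v^2\ge8$, its characteristic function has modulus
\[
\prod_i\Big(1+\frac{4t^2b_i^2}{v^2}\Big)^{-1/4}\le\Big(1+\frac{4t^2}{v^2}\Big)^{-v^2/8}\le\Big(1+\frac{t^2}2\Big)^{-1}.
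\]
So its density converges uniformly to the normal one. Since $\Eb^*\Xi-z\eps^2=o(v)$,
\[
\Pb\{\|W_\cM\|\le\eps\}=e^{-\ell(L)/2}\,\Eb^*\big[e^{\Xi/2};\ \Xi\le z\eps^2\big]
\sim\frac2{\sqrt{2\pi}\,v}\,e^{(z\eps^2-\ell(L))/2}.
\]
Finally, \eqref{saddle} gives $z\eps^2-e^LP=-(P^2-P'^2)/(4\eps^2)$, and \eqref{sb} follows.
\end{proof}

\begin{remark}
For the Brownian pillow, $N_\cM(x)$ is the number of positive integer solutions of $n_1\cdots n_m\le x/\pi^m$. In that case (b) is the expansion in the Piltz divisor problem, where better exponents are known \cite[Ch.~XII]{tit}. Theorem~1 shows that the expansion persists when the variables do not separate.
\end{remark}

\section{Application to tests of independence}

Suppose that the margins with indices in $V\subset M$ are known, and that the other $r=m-|V|$ margins are estimated. Under independence, the corresponding empirical process converges to $W_\cM$ with
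\[
\cM=\cM_V=\{M\}\cup\{M\setminus\{j\}:j\notin V\}
\]
(see \cite[Th.~2]{ns}). We replace the subscript $\cM_V$ by $V$. The limiting null law of the quadratic statistic is that of $\|W_V\|^2$. The case $r=0$ is the Cram\'er--von Mises statistic, and $r=m$ is the BKR statistic.

\subsection{The limiting null distribution}

Define
\[
\Phi_0(z)=\frac1{1+z},\qquad\Phi_{j+1}(z)=\sum_n\frac2{\omega_n^2}\,\Phi_j\Big(\frac z{\omega_n^2}\Big),
\]
so that $\Phi_1(z)=\tanh\sqrt z/\sqrt z$. Introduce the infinite matrices
\[
X_{ab}=\delta_{ab}\,\Phi_{m-1}\Big(\frac z{\omega_a^2}\Big),\qquad
Y_{ab}=\frac2{\omega_a\omega_b}\,\Phi_{m-2}\Big(\frac z{\omega_a^2\omega_b^2}\Big),\qquad
E_{ab}=\frac2{\omega_a\omega_b}.
\]

\begin{theorem}
Let $m\ge2$ and $D_0(z)\ne0$. If $r=0$, then $D_V(z)=D_0(z)\Phi_m(z)$. If $1\le r\le m$, then
\begin{equation}\label{det}
D_V(z)=\frac1r\,D_0(z)\,\det\big(X+(r-1)Y\big)\,\det(X-Y+E)^{r-1}.
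\end{equation}
\end{theorem}

The case $r=0$ is the known rank-one formula, cf.\ \cite{durbin,kmt}.

\begin{proof}
Let $Jf(x)=\int_0^xf$. The operator $J^*J$ has eigenvalues $\omega_n^{-2}$ and orthonormal eigenfunctions $(-1)^{n-1}\sqrt2\cos\omega_nx$. In this basis the constant function $1$ is the vector $\mathbf e=(\sqrt2/\omega_n)$, so $E$ is the projection onto constants.

Since $K=JJ^*$ and $k=JEJ^*$, formula \eqref{G} reads $G_V=J_M(I-\Pi)J_M^*$. Here $\Pi$ is the orthogonal projection onto the space $H$ of functions $c+\sum_{j\notin V}f_j(x_j)$. Put $A=J_M^*J_M$ and $\varphi=(I+zA)^{-1}$. Then $I-\varphi$ is of trace class, and
\begin{align*}
D_V(z)&=\det\big(I+zA(I-\Pi)\big)=D_0(z)\det\big(I-(I-\varphi)\Pi\big)\\
&=D_0(z)\det\big(\Pi\varphi|_H\big).
\end{align*}
For $r=0$ the last determinant is $(\varphi1,1)=\Phi_m(z)$.

Let $r\ge1$, and let $\iota_j$ map $f\in L_2[0,1]$ to the function $f(x_j)$ on the cube. Computing in the eigenbasis of $A$, we find $\iota_j^*\varphi\iota_j=X$ and $\iota_i^*\varphi\iota_j=Y$ for $i\ne j$. In particular, $X-I$ and $Y$ are of trace class.

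Choose an orthonormal basis $v^1,\dots,v^r$ of $\mathbb R^{V^c}$ with $v^1=r^{-1/2}(1,\dots,1)$, and put $\jmath_l=\sum_{j\notin V}v^l_j\iota_j$. Then $\jmath_l^*\varphi\jmath_{l'}=0$ for $l\ne l'$, and
\[
\jmath_1^*\varphi\jmath_1=X+(r-1)Y,\qquad\jmath_l^*\varphi\jmath_l=X-Y\quad(l\ge2).
\]
At $z=0$ we have $\varphi=I$, $X=I$ and $Y=E$. So $H$ is the orthogonal sum of the ranges of the $\jmath_l$, and $\Pi\varphi|_H$ is block diagonal.

The map $\jmath_1(I+(r-1)E)^{-1/2}$ is an isometry, and $\det(I+(r-1)E)=r$. Hence the first block has determinant $r^{-1}\det(X+(r-1)Y)$. For $l\ge2$, the map $\jmath_l$ annihilates $\mathbf e$ and is isometric on $\mathbf e^\perp$. Hence each remaining block has determinant $\det(X-Y+E)$.
\end{proof}

\begin{remark}
The characteristic function of the limiting null law is $D_V(-2it)^{-1/2}$, and the eigenvalues of $G_V$ are the numbers $-1/z$ with $D_V(z)=0$. If $D_0(z)\ne0$, the eigenfunctions are $J_M\varphi h$, where $h\in H$ and $\Pi\varphi h=0$. For $r\ge1$ they are thus obtained from null vectors of $X+(r-1)Y$ and $X-Y$. The zero of $D_V$ nearest to the origin gives the principal eigenvalue, to which the local Bahadur efficiency of the quadratic statistic reduces \cite[Sec.~4.1]{ns}.
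\end{remark}

\subsection{Exact small ball asymptotics}

From now on $m\ge3$ and $z=e^{2L}$, where $L\to+\infty$. By \eqref{sb}, we need $D_V(z)$ up to a factor $1+o(1)$. To get it, we interpret $X^{-1/2}YX^{-1/2}$ as a conditional expectation operator.

Let $\mu$ be the measure on $(0,\infty)$ with masses $2/\omega_n$ at the points $\log\omega_n$, and let $\psi(x)=1/(2\cosh x)$. The definition of $\Phi_j$ gives
\[
h_j(t):=e^t\Phi_j(e^{2t})=\int\psi(x-t)\,\mu^{*j}(dx).
\]
For every continuous $\phi$ with $\phi(x)=O(e^{-|x|/2})$ and every $j\ge1$,
\begin{equation}\label{renewal}
\lim_{t\to+\infty}t^{1-j}\int\phi(x-t)\,\mu^{*j}(dx)=\frac{(2/\pi)^j}{(j-1)!}\int_{\mathbb R}\phi.
\end{equation}
Indeed, the gaps between the atoms of $\mu$ are asymptotic to $\pi/\omega_n$. So unit intervals have bounded mass, and both $\mu(t+\cdot)$ and $t^{-1}\mu(t\,\cdot)$ converge vaguely to $2/\pi$ times Lebesgue measure, on $\mathbb R$ and $[0,\infty)$ respectively. The first convergence gives the case $j=1$. The integrals $u_j(t)$ in \eqref{renewal} are locally bounded, are $O(e^{t/2})$ as $t\to-\infty$, and satisfy $u_{j+1}=u_j*\mu$. So the second convergence gives the induction step.

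Since $\int\psi=\pi/2$, we have in particular
\begin{equation}\label{h}
h_j(t)\sim\frac{(2t/\pi)^{j-1}}{(j-1)!}\quad(t\to+\infty),\qquad
h_j(t)\asymp\begin{cases}(1+t)^{j-1},&t\ge0,\\ e^t,&t\le0.\end{cases}
\end{equation}

Let $(\xi_1,\dots,\xi_m)$ have density $\psi(x_1+\dots+x_m-L)/h_m(L)$ with respect to $\mu^{\otimes m}$. Define a self-adjoint contraction on $L_2$ of the law of $\xi_1$ by
\[
\mathcal C_Lf(x)=\Eb\big[f(\xi_2)\mid\xi_1=x\big].
\]
In the basis of normalized indicators of the atoms, its matrix is $X^{-1/2}YX^{-1/2}$. The constant function is the unit vector $\mathbf u=\Phi_m(z)^{-1/2}X^{1/2}\mathbf e$, with eigenvalue $c_0(L)=1$. List the other positive eigenvalues as $c_2(L)\ge c_4(L)\ge\dots$ and the negative ones as $c_1(L)\le c_3(L)\le\dots$, adding zeros if necessary. Put
\[
c_n=(-1)^n\binom{n+m-2}{n}^{-1},\qquad n\ge0.
\]

\begin{proposition}
As $L\to+\infty$, we have $\sum_n(c_n(L)-c_n)^2\to0$ and
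\begin{equation}\label{small}
1+(m-1)c_1(L)\sim\frac{\pi^2m(m+1)}{4(m-1)L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $T=\xi_1+\dots+\xi_m-L$. By \eqref{renewal}, all moments of $T$ converge to those of the density $1/(\pi\cosh x)$. Thus $\Eb T\to0$ and $\Var T\to\pi^2/4$.

The pair $(\xi_1,\xi_2)$ has density $h_{m-2}(L-x-y)/h_m(L)$ with respect to $\mu\otimes\mu$. By \eqref{h}, $(\xi_1,\xi_2)/L$ converges in law to a pair $(U_1,U_2)$ with density
\[
p(x,y)=(m-1)(m-2)(1-x-y)^{m-3},\qquad x,y>0,\quad x+y<1.
\]
These are two coordinates of a uniform point of the simplex, and their marginal density is $p(x)=(m-1)(1-x)^{m-2}$. All moments converge too, because $0\le\xi_j\le L+|T|$.

We have $\Eb[U_2^n\mid U_1]=|c_n|(1-U_1)^n$. So the self-adjoint operator $f\mapsto\Eb[f(U_2)\mid U_1]$ preserves the polynomials of each degree, and the $n$th orthogonal polynomial of $U_1$ is its eigenfunction with eigenvalue $c_n$. (The same device, and the splitting used in Theorem~2, appear in the study of the Kac walk in \cite{ccl}.) These polynomials are complete, whence
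\begin{equation}\label{HS}
\sum_{n\ge0}c_n^2=\iint\frac{p(x,y)^2}{p(x)p(y)}\,dx\,dy<\infty.
\end{equation}

We claim that
\[
\tr\mathcal C_L^2=\iint\frac{h_{m-2}(L-x-y)^2}{h_{m-1}(L-x)\,h_{m-1}(L-y)}\,\mu(dx)\,\mu(dy)
\]
tends to \eqref{HS}. Fix $0<\delta\le\frac14$. On the square $x,y\le(1-\delta)L$, rescale both variables by $L$. By \eqref{h}, the integrand multiplied by $L^2$ is bounded, and it converges uniformly outside any neighborhood of the line $x+y=1$. So this square contributes, in the limit, the integral in \eqref{HS} taken over $[0,1-\delta]^2$.

By symmetry it remains to consider $x>(1-\delta)L$. For $y\le L/2$ we use the bounds
\[
h_{m-1}(L-y)\ge L^{m-2}/C,\qquad h_{m-2}(L-x-y)\le Ch_{m-2}(L-x),
\]
and the identity $h_{m-2}*\mu=h_{m-1}$. This part is at most
\[
CL^{2-m}\int_{x>(1-\delta)L}h_{m-2}(L-x)\,\mu(dx)\le C(\delta+1/L)^{m-2}.
\]
For $y>L/2$ the integrand is at most
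\[
Ce^{2(L-x-y)+(x-L)_++(y-L)_+}\le Ce^{3L/4-x-y},
\]
so this part is $O(e^{-L/2})$. Letting $\delta\to0$ proves the claim.

Choose an orthonormal basis which begins with the first $\lfloor L\rfloor$ orthonormal polynomials of $\xi_1/L$. By the convergence of moments, the matrix of $\mathcal C_L$ in this basis converges entrywise to $\operatorname{diag}(c_n)$. The Hilbert--Schmidt norms converge as well, so the matrices converge in that norm. The minimax principle gives $c_n(L)\to c_n$ for each $n$. Together with $\sum c_n(L)^2\to\sum c_n^2$, this proves the first assertion.

To prove \eqref{small}, put $\Lambda=I+(m-1)\mathcal C_L$. Then
\[
(\Lambda f,f)=\frac1m\,\Eb\big(f(\xi_1)+\dots+f(\xi_m)\big)^2\ge0.
\]
The lowest eigenvalue of $\Lambda$ is $\alpha=1+(m-1)c_1(L)$, which tends to $0$. For large $L$ the rest of the spectrum lies above a fixed $\gamma>0$, because $1+(m-1)c_3>0$. Hence $(\Lambda-\alpha)(\Lambda-\gamma)\ge0$. For a unit vector $f$ this yields a form of Temple's inequality:
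\[
(\Lambda f,f)-\gamma^{-1}\|\Lambda f\|^2\le\alpha\le(\Lambda f,f).
\]
Take $f(x)=(x-\Eb\xi_1)/\sqrt{\Var\xi_1}$. Then
\[
(\Lambda f,f)=\frac{\Var T}{m\Var\xi_1},\qquad
\|\Lambda f\|^2=\frac{\Var\Eb[T\mid\xi_1]}{\Var\xi_1},\qquad
\Var\xi_1\sim\frac{(m-1)L^2}{m^2(m+1)}.
\]
By \eqref{renewal} with $\phi(x)=x\psi(x)$ and $j=m-1$, we have $\Eb[T\mid\xi_1=x]\to0$ as $L-x\to\infty$. So $\Eb[T\mid\xi_1]\to0$ in probability, and also in $L_2$, since $\Eb T^4$ is bounded. Therefore $\|\Lambda f\|^2=o(L^{-2})$, and \eqref{small} follows.
\end{proof}

Define the positive constants
\begin{gather*}
\kappa_m=-\frac1\pi\int_0^\infty\log\Phi_{m-1}(y^{-2})\,dy,\\
\Theta_{m,r}=\prod_{n\ge1}\big(1+(r-1)c_n\big)(1-c_n)^{r-1}.
\end{gather*}
When $r=m$ the factor $1+(m-1)c_1$ vanishes, and in the definition of $\Theta_{m,m}$ it is to be replaced by $\pi^2m(m+1)/(4(m-1))$. Recall that
\[
P_0(L)=\Res_{s=1}\frac{\pi Z(s)^me^{(s-1)L}}{s\sin(\pi s/2)}.
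\]

\begin{theorem}
Let $m\ge3$ and $0\le r\le m$. Put $\beta=1$ if $r=m$, and $\beta=0$ otherwise. Then $P_V=P_0-r\kappa_m$. With $P=P_V$ and with $L=L(\eps)$ the largest root of \eqref{saddle}, we have, as $\eps\to0$,
\[
\Pb\{\|W_V\|\le\eps\}\sim A_{m,r}\,\frac{\eps^r}{L^{m-1-\beta}}\,
\exp\Big(-\frac{P(L)^2-P'(L)^2}{8\eps^2}\Big),
\]
where
\[
A_{m,r}=2^{\frac{m(r-1)}2-\frac r4}\,\pi^{m-1}(m-1)!\,\sqrt{\frac8{\pi\Theta_{m,r}}}.
\]
\end{theorem}

\begin{proof}
Factor $\det X$ out of both determinants in \eqref{det}. The first becomes
\[
\det(X+(r-1)Y)=\det X\cdot r\prod_{n\ge1}\big(1+(r-1)c_n(L)\big).
\]
The second becomes $\det X\cdot\det(I-\mathcal C_L+\mathbf w\mathbf w^{\top})$, where $\mathbf w=X^{-1/2}\mathbf e$. Here $(I-\mathcal C_L)\mathbf u=0$ and $(\mathbf w,\mathbf u)^2=1/\Phi_m(z)$. Taking the Schur complement with respect to $\mathbf u$, we get
\[
\det(X-Y+E)=\frac{\det X}{\Phi_m(z)}\prod_{n\ge1}\big(1-c_n(L)\big).
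\]
Thus, with $g(c)=(1+(r-1)c)(1-c)^{r-1}$,
\begin{equation}\label{four}
D_V(z)=D_0(z)\,(\det X)^r\,\Phi_m(z)^{1-r}\prod_{n\ge1}g\big(c_n(L)\big).
\end{equation}
This holds for $r=0$ too, with $g\equiv1$. We treat the factors separately.

Since $g(c)=1+O(c^2)$ on $[-1,1]$, Proposition~2 gives
\begin{equation}\label{f1}
\prod_{n\ge1}g\big(c_n(L)\big)\sim\Theta_{m,r}L^{-2\beta}.
\end{equation}

Since $Z(0)=0$, the integrand in \eqref{mellin} with $\zeta_0=Z^m$ is regular at $s=0$. Moving the line to $\sigma=-1$, as in the Mellin analysis of \cite{ft}, we obtain
\begin{equation}\label{f2}
\log D_0(e^{2L})=e^LP_0(L)+O(e^{-L}).
\end{equation}

Next, $\log\det X=\sum_nu(L-\log\omega_n)$, where
\[
u(t)=\log\Phi_{m-1}(e^{2t})=\log h_{m-1}(t)-t.
\]
As $t\to-\infty$, the functions $u,u',u''$ are $O(e^{2t})$. As $t\to+\infty$, we have $u'\to-1$ and $u''\to0$, by \eqref{renewal} applied to $\psi$, $\psi'$ and $\psi''$. The function $b(y)=-\dist(y,\pi\mathbb Z)^2/(2\pi)$ satisfies $b''=\sum_n\delta_{\omega_n}-1/\pi$ on $(0,\infty)$. Two integrations by parts, with vanishing boundary terms, give
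\[
\log\det X=\frac1\pi\int_0^\infty u(L-\log y)\,dy+\int_0^\infty(u'+u'')(L-\log y)\,\frac{b(y)}{y^2}\,dy.
\]
The first term equals $-\kappa_me^L$. By dominated convergence, the second tends to
\[
-\int_0^\infty\frac{b(y)}{y^2}\,dy=\frac1{2\pi}\int_0^{\pi/2}\frac{y^2}{\sin^2y}\,dy=\frac{\log2}2.
\]
Hence
\begin{equation}\label{f3}
\det X\sim\sqrt2\,\exp(-\kappa_me^L).
\end{equation}

By \eqref{h}, $\log\Phi_m(e^{2L})=O(L)$. Inserting \eqref{f1}--\eqref{f3} into \eqref{four} and comparing with Theorem~1(c), we find that $P_V=P_0-r\kappa_m$ and
\[
e^{\rho(L)}\sim2^{r/2}\,\Phi_m(e^{2L})^{1-r}\,\Theta_{m,r}L^{-2\beta}.
\]
At the root of \eqref{saddle}, relation \eqref{h} gives $\Phi_m(e^{2L})\sim2^{m-1}P(L)e^{-L}\sim2^m\eps^2$. It remains to substitute these relations and $P(L)\sim(L/\pi)^{m-1}/(m-1)!$ into \eqref{sb}.
\end{proof}

\begin{remark}
For $m=3$ we have $c_n=(-1)^n/(n+1)$, and the products telescope: $\prod_{n\ge1}(1-c_n)=1$ and $\prod_{n\ge2}(1+2c_n)=\frac23$. Hence $\Theta_{3,3}=\pi^2$. The trivariate BKR field therefore satisfies
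\[
\Pb\{\|W_\emptyset\|\le\eps\}\sim2^{19/4}\sqrt\pi\;\frac{\eps^3}{L}\,
\exp\Big(-\frac{P(L)^2-P'(L)^2}{8\eps^2}\Big),\qquad P=P_0-3\kappa_3.
\]
The bivariate BKR field does not follow the pattern of Theorem~3. Its prefactor has order $\eps^{3/2}L^{-5/4}$ \cite[Th.~2]{roz}, not $\eps^2$. In that case $U_2=1-U_1$, and the limiting conditional expectation operator is not compact.
\end{remark}

\begin{remark}
For general $\cM$, Theorem~1 determines the small ball probability only up to a factor $\exp O(\log^{2m+2}(1/\eps))$. We have found this factor for all the fields $W_V$ with $m\ge3$, but not for arbitrary $\cM$.
\end{remark}

\end{document}
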